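\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\sM}{\mathsf M}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
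\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Convex Regression Beyond the Resolvable Fourier Degree\\ under Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider regression with $n$ observations and a standard Gaussian
design on $\R^d$, under the Fourier--Sobolev budget $\E|\nabla f|^2\le B$.
With no shape constraint, the risk cannot fall below the order $B/D^*$, where
$D^*$ is the largest polynomial degree that the sample resolves. We prove that
convexity changes this exponent. If $n$ is large, $d<n$ and
$\log d\ge(\log n)^{5/6}$, the minimax risk over centered convex functions lies
between constant multiples of $B(D^*)^{-2}$ and $B(D^*)^{-4/3}$. No linear
estimator improves on $B/D^*$. The result rests on an entropy bound. For fixed
small $\varepsilon$ and large $d$, the $\varepsilon$-entropy of centered convex
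$1$-Lipschitz functions in Gaussian $L^2$ is between $d^{c/\varepsilon}$ and
$d^{C/\varepsilon^{3/2}}$, against $d^{\Theta(1/\varepsilon^2)}$ without
convexity. We do not determine the exact exponent.
\end{abstract}

\section{Introduction}

\subsection*{Context and motivation}

When the sample size is a power of the dimension, only interactions of bounded
order can be fitted. \citet{biau2026b} measures this through the resolvable
Fourier degree
\begin{equation}\label{eq:Dstar}
 D^*=D^*(d,n)=\max\Bigl\{0\le D\le d:\ \sum_{k=0}^D\binom dk\le n\Bigr\}.
\end{equation}
He shows that, on the Boolean cube, a bound $B$ on the mean squared gradient
leads to the minimax rate $B/D^*$. He also asks whether a shape constraint
improves the problem. For monotone functions of about $\log n$ variables, he
finds that the rate stays the same.

We study this question for convexity. Every function on the vertices of a cube
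has a convex extension, so we pose it for the Gaussian measure $\gamma$, which
is the limit of normalized block sums of Boolean covariates. Walsh functions
become multilinear monomials, and Biau's packing of a single Fourier layer again
gives the lower bound $B/D^*$ for the unconstrained class. A pointwise bound on
the gradient does not help. \citet{bizeul2025} show that the
$\varepsilon$-entropy of the Lipschitz ball in $L^2(\gamma)$ is
$d^{\Theta(1/\varepsilon^2)}$ for fixed small $\varepsilon$ and large $d$.

At first sight, convexity does not help either. It gives no better Fourier
decay: a convex exponential ridge function of unit energy can keep a mass of
order $1/D$ above degree $D$. Nor does it control the second-order energy, which
is infinite as soon as there is a kink. Nevertheless, we show that convexity
improves the rate by a power of $D^*$.

\subsection*{The curvature principle}

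Let $G$ be a random polynomial of degree $D$ and unit variance. The gradient of
$\delta G$ has size $\delta\sqrt D$, so the budget allows $\delta^2\approx1/D$.
At a typical point, the Hessian of $\delta G$ has about $d$ eigenvalues of both
signs and of size $\delta D/\sqrt d$. To restore convexity, one must add that
much curvature in every direction. A function of unit energy supplies only about
$1/\sqrt d$, as the Euclidean norm does. This suggests the smaller amplitude
$\delta^2\approx1/D^2$.

Convex functions can have much larger Hessians, but in directions that turn
quickly as the point moves. The principle behind our proof is that a part of $f$
with very high entropy has curvature in directions that turn slowly, where
little curvature is available.

\subsection*{Random perturbations versus arbitrary packings}

An upper bound must cover every packing of the class, including packings that
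look nothing like a family of random polynomials. We proceed in three steps.
First, we reveal a random element of the packing gradually, along a tree of
Gaussian restrictions. The posterior mean of its Hessian is then a positive
semidefinite martingale with small jumps. Second, we show that its increments
correlate with many test matrices having a property that we call domination.
Third, we prove that a convex function has little curvature along dominated
tests, and a matrix martingale inequality turns this into a bound on the
correlation.

\subsection*{Contributions and relation to the literature}

Theorem~\ref{thm:entropy} bounds the metric entropy of the convex part of the
Fourier--Sobolev ellipsoid. Theorem~\ref{thm:minimax} deduces that, in
polynomial and nearly polynomial dimension, the risk is between
$B(D^*)^{-2}$ and $B(D^*)^{-4/3}$ up to constants.
Proposition~\ref{prop:linear} shows that the gain requires a nonlinear
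estimator. Corollary~\ref{cor:sets} applies the entropy bound to convex sets.

In fixed dimension, the entropy of convex functions is classical
\citep{bronshtein1976,guntuboyina2013,gao2017}. Those bounds grow like
$\varepsilon^{-d/2}$ and say nothing at our sample sizes. For fixed accuracy and
large $d$, the best earlier bound that we know for convex Lipschitz functions is
$d^{O(1/\varepsilon^2)}$. It comes from Hermite truncation and ignores convexity
\citep{bizeul2025}. \citet{klivans2008} use the same truncation to learn sets of
bounded Gaussian surface area. \citet{de2024} sparsify suprema of Gaussian
processes of bounded width, whereas our class contains widths of order
$\sqrt d$. For monotone functions on the cube under an $L^1$ influence budget,
see \citet{biau2026a}.

Several ideas in the proof are borrowed. Conditioning on a random number of
observations is the pinning argument of \citet{montanari2008} and
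\citet{raghavendra2012}. Its Gaussian form is stochastic localization
\citep{eldan2013}. Domination is a form of the conditional min-entropy of
\citet{renner2005}. The successive spectral splittings of
Lemma~\ref{lem:sweep} are modeled on tensor-train decompositions
\citep{oseledets2011}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:estimator}
describes the estimator. The results are stated in Section~\ref{sec:main} and
discussed in Section~\ref{sec:discussion}. The Appendix proves the upper entropy
bound, and the Supplementary Material contains the other arguments.

\section{Statistical model and Hermite notation}\label{sec:model}

\subsection*{Model and risk}

We observe $Y_j=f(X_j)+e_j$ for $j=1,\dots,n$. The $X_j$ are independent with
law $\gamma=N(0,I_d)$. The errors are i.i.d., independent of the design,
centered, and sub-Gaussian with parameter $\sigma^2>0$. For a class $\mathcal A$,
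let
\[
 R_n^*(\mathcal A)=\inf_{\wh f}\sup\E\norm{\wh f-f}^2 ,
\]
where the norm is that of $L^2(\gamma)$ and the supremum runs over
$f\in\mathcal A$ and over the admissible error laws.

We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm of a vector,
matrix or tensor, and $|\cdot|_\op$ for the operator norm. Double bars denote
$L^2$ norms, and $\preceq$ is the semidefinite order. The letters $c,C$ denote
positive universal constants whose values may change.

\subsection*{The ellipsoid and its convex part}

If $f=\sum_kf_k$ is the Hermite decomposition of $f$ by degree, then
$\norm{\nabla f}^2=\sum_kk\norm{f_k}^2$. Our class is
\[
 \cC_B=\Bigl\{f:\R^d\to\R\ \text{convex}:\ \int f\,d\gamma=0,\
 \norm{\nabla f}^2\le B\Bigr\}.
\]
It contains all centered convex $\sqrt B$-Lipschitz functions, and its elements
satisfy $\norm f^2\le B$. Let $\cN(d,\varepsilon)$ be the least number of
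$L^2(\gamma)$ balls of radius $\varepsilon$ that cover $\cC_1$.

\section{The net estimator}\label{sec:estimator}

Take a smallest $\varepsilon$-net of $\cC_1$, with centers in the unit ball, and
clip each center at $\pm n^{1/8}$. For each resulting function $g$, let
$\wh m(g)$ be the median of the means of $B^{-1/2}Y_jg(X_j)$ over
$\lceil16\sqrt n\rceil$ blocks of nearly equal size. Set $\wh f=\sqrt B\,\wh g$,
where $\wh g$ minimizes $\norm g^2-2\wh m(g)$.

\begin{proposition}[Risk of the net estimator]\label{prop:net}
If $\log\cN(d,\varepsilon)\le\sqrt n$ and $n\ge n_0(B,\sigma^2)$, then every
$f\in\cC_B$ satisfies
\[
 \E\norm{\wh f-f}^2\le CB\Bigl(\varepsilon^2+\frac1{\log n}\Bigr).
\]
\end{proposition}

\paragraph{Computation.}
The estimator uses the value of $B$ and searches through a very large net. Our
results concern sample size only, and we make no claim of computational
efficiency.

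\section{Main results}\label{sec:main}

\subsection{Metric entropy}

\begin{theorem}[Entropy of the convex Fourier--Sobolev class]\label{thm:entropy}
For all $0<\varepsilon\le1/128$ and $d\ge\varepsilon^{-2}$,
\[
 \frac{\log d}{64\,\varepsilon}\le\log\log\cN(d,\varepsilon)\le
 C\Bigl(\frac{\log d}{\varepsilon^{3/2}}+\frac1{\varepsilon^{9}}\Bigr).
\]
Both bounds also hold for the class of centered convex $1$-Lipschitz functions.
\end{theorem}

Once $d$ is large in terms of $\varepsilon$, the entropy is thus at most
$d^{C/\varepsilon^{3/2}}$. The Hermite space needed to approximate the same class
has dimension $d^{\Theta(1/\varepsilon^2)}$.

\subsection{Minimax rates}

\begin{assumption}[Nearly polynomial dimension]\label{ass:window}
The parameters $B,\sigma^2>0$ are fixed, $d<n$, and $\log d\ge(\log n)^{5/6}$.
\end{assumption}

\begin{theorem}[Minimax risk under convexity]\label{thm:minimax}
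Under Assumption~\ref{ass:window}, for all $n\ge n_0(B,\sigma^2)$,
\[
 c\,\frac{B}{(D^*)^{2}}\le R_n^*(\cC_B)\le C\,\frac{B}{(D^*)^{4/3}} .
\]
The net estimator attains the upper bound.
\end{theorem}

For example, if $d=n^a$ with $0<a<1$, the risk is eventually between $cBa^2$ and
$CBa^{4/3}$. If $\log d=(\log n)^b$ with $5/6\le b<1$, it is at most
$CB(\log n)^{-4(1-b)/3}$. The rate of \citet{biau2026b} in that regime is
$B(\log n)^{-(1-b)}$.

Call an estimator linear if it has the form $\sum_jY_jw_j$, where the functions
$w_j\in L^2(\gamma)$ depend only on the design. Fourier projections and kernel
ridge regression are examples.

\begin{proposition}[Linear estimators]\label{prop:linear}
Under Assumption~\ref{ass:window}, for all large $n$, every linear estimator has
maximal risk at least $cB/D^*$ over $\cC_B$.
\end{proposition}

\subsection{Convex sets}

\begin{corollary}[Convex sets of bounded surface area]\label{cor:sets}
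Fix $\Gamma\ge1$ and $\eta\in(0,1)$. Consider the closed convex sets
$A\subseteq\R^d$ such that
$\gamma\{0<\operatorname{dist}(\cdot,A)\le t\}\le\Gamma t$ for all $t>0$. For
$d\ge d_0(\Gamma,\eta)$, this class has an $\eta$-net for the distance
$\gamma(A\triangle A')$ whose log-cardinality is at most
$d^{C\eta^{-9/4}\Gamma^{3/2}}$.
\end{corollary}

At fixed accuracy and for large $d$, empirical risk minimization over this net
learns such sets from $d^{O(\Gamma^{3/2})}$ labeled examples. The bound of
\citet{klivans2008}, which does not use convexity, is $d^{O(\Gamma^2)}$.

\section{Discussion and connections}\label{sec:discussion}

\paragraph{The remaining gap.}
The exponents $4/3$ and $2$ in Theorem~\ref{thm:minimax} do not match. We expect
$2$ to be correct, but we have not proved it. The whole loss comes from the
factor $K^{1/4}$ in Lemma~\ref{lem:martingale}. That factor pays for Hessian
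blocks joining two subspaces of very different dimensions. The constant $5/6$ in
Assumption~\ref{ass:window} reflects the term $\varepsilon^{-9}$ in
Theorem~\ref{thm:entropy}, which we have not optimized.

\paragraph{Linear and nonlinear resolution.}
Over the full ellipsoid, $D^*$ describes both the best linear estimator and the
best estimator. Under convexity, the barrier $B/D^*$ remains only for linear
methods. Proposition~\ref{prop:linear} is a dimension count in the spirit of the
kernel lower bounds of \citet{ghorbani2021}.

\appendix
\section{Appendix: Main proofs}

\subsection{Proof of Proposition~\ref{prop:net}}

After rescaling, $B=1$. The Gaussian logarithmic Sobolev inequality gives
$\int f^2\log_+f^2\,d\gamma\le3$. Clipping $f$ therefore costs at most
$12/\log n$ in squared norm, and some clipped center is within squared distance
$C(\varepsilon^2+1/\log n)$ of $f$.

Each $Y_jg(X_j)$ has mean $\ip fg$ and variance at most $n^{1/4}(1+\sigma^2)$.
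Apply Chebyshev's inequality in each block and Hoeffding's inequality across
blocks. This gives $|\wh m(g)-\ip fg|\le C\sqrt{1+\sigma^2}\,n^{-1/8}$, except
with probability $e^{-2\sqrt n}$. By a union bound, with probability at least
$1-e^{-\sqrt n}$, the function $\wh g$ minimizes $\norm{g-f}^2$ up to four times
this error. The loss never exceeds $4$, and the claim follows.\qed

\subsection{Elementary tools}

We use the following standard facts. Here $\zeta$ is a standard Gaussian vector,
and functions are assumed square integrable together with the derivatives that
appear.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item\label{f:poincare} The squared $L^2$ distance from $u(\zeta)$ to the
constants is at most $\E|\nabla u|^2$. Its squared distance to the affine
functions is at most $\E|\nabla^2u|^2$. Both follow from the Hermite expansion.

\item\label{f:div} For a vector field $u$, put
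$\delta u=\ip\zeta u-\operatorname{div}u$. Then
$\E\ip{\nabla v}u=\E[v\,\delta u]$ for scalar $v$, and
$\E(\delta u)^2=\E|u|^2+\E\sum_{k,b}\partial_ku_b\,\partial_bu_k$
\citep[Section~1.3]{nualart2006}.

\item\label{f:tropp} For $d_1\times d_2$ matrices $A_a$, integrating the tail
bound of \citet[Theorem~1.5]{tropp2012} gives
\[
 \Bigl(\E\Bigl|\sum_a\zeta_aA_a\Bigr|_\op^4\Bigr)^{1/2}\le C\log(d_1+d_2)
 \max\Bigl(\Bigl|\sum_aA_aA_a^\top\Bigr|_\op,\Bigl|\sum_aA_a^\top A_a\Bigr|_\op\Bigr).
\]

\item\label{f:ay} For matrices of equal size,
$|(A^\top A)^{1/2}-(A'^\top A')^{1/2}|\le\sqrt2\,|A-A'|$ \citep{araki1981}.

\item\label{f:channel} Let $V$ take finitely many values in a Hilbert space, and
observe $\sqrt t\,V$ plus white noise. The mutual information is at most
$t\,\E|V|^2/2$. The posterior covariance $C_t$ satisfies
$\frac{d}{dt}\E\tr C_t=-\E|C_t|^2$ \citep{payaro2009}.
\end{enumerate}

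Throughout the Appendix, $s$ ranges over the dyadic scales $2^{\mathbb Z}$. For
$\Sigma\succeq0$, put $W_s(\Sigma)=\Sigma(\Sigma+s^2)^{-1}$. This function is
operator monotone, and
\begin{equation}\label{eq:sqrt}
 c\,\Sigma^{1/2}\preceq\sum_ssW_s(\Sigma)\preceq C\,\Sigma^{1/2}.
\end{equation}
We also use the implication
\begin{equation}\label{eq:geom}
 0\preceq B_s\preceq sI\ \text{ for all }s\quad\Longrightarrow\quad
 \Bigl|\sum_sB_s\Bigr|^2\le2\sum_s\sum_{s'\le s}s'\tr B_s\le4\sum_ss\tr B_s .
\end{equation}

\begin{lemma}[Majorant of a Gaussian matrix]\label{lem:gauss}
Let $G=\sum_a\zeta_aA_a$ with symmetric $A_a$, and let $S=(\sum_aA_a^2)^{1/2}$.
There is a random matrix $U\succeq0$ with $\E|U|^2\le C|S|^2$ such that
$\pm G\preceq2\beta S+U/\beta$ for all $\beta>0$.
\end{lemma}

\begin{proof}
Let $P_s$ be the spectral projector of $S$ on $(s/2,s]$, and let $n_s$ be its
rank. Put
\[
 P_s'=\tfrac12P_s+\sum_{s'<s}P_{s'},\qquad N=\sum_ss^{-1/2}P_sGP_s',\qquad
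 \wt S=\sum_ssP_s\preceq2S .
\]
Since $G$ vanishes on $\ker S$, we have $G=\wt S^{1/2}N+N^\top\wt S^{1/2}$. The
required order inequality thus holds with $U=N^\top N$.

By Wick's formula, $\E|U|^2\le|\E N^\top N|^2+2|\E NN^\top|^2$. First,
$\E N^\top N\preceq\sum_ss^{-1}P_s'S^2P_s'\preceq2S$. Second, for $s'\le s$, the
block $P_s(\E NN^\top)P_{s'}$ has rank at most $n_s$. By Cauchy--Schwarz and
$\E G^2=S^2$, its operator norm is at most $\sqrt{ss'}$. Hence
$|\E NN^\top|^2\le4\sum_ss^2n_s\le16|S|^2$.
\end{proof}

\subsection{Dominated families}

Let $\cV$ be a finite-dimensional space of polynomials, and let $\cH$ be a
Hilbert space, called the label space. A \emph{family} is a tuple
$\xi=(\xi_1,\dots,\xi_d)$ of elements of $\cV\otimes\cH$. At each point we view
$\xi$ as an operator $\cH\to\R^d$, so that $\xi\xi^\top$ is a $d\times d$ matrix.
We say that $\xi$ is \emph{dominated} by $\psi\in\cV\otimes\cH'$, where $\cH'$ is
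any Hilbert space, if
\[
 \Bigl|\sum_aL_a\xi_a\Bigr|^2\le\sum_a|L_a\psi|^2
 \qquad\text{for all linear forms }L_1,\dots,L_d\text{ on }\cV .
\]
Three operations preserve domination: taking direct sums or integrals of pairs
$(\xi,\psi)$, applying a contraction to the labels of $\xi$, and applying one
linear map of $\cV$ to both $\xi$ and $\psi$.

Our source of dominated families is the following. Let $Q$ be an orthogonal
projector on $\R^d\otimes\cH$ such that
\begin{equation}\label{eq:thin}
 \sum_a|Q(e_a\otimes u)|^2\le|u|^2/r\qquad(u\in\cH),
\end{equation}
where $(e_a)$ is the standard basis. If $Q\xi=\xi$, then $\xi$ is dominated by
$\xi/\sqrt r$. To see this, apply Cauchy--Schwarz to
$\ip{u}{\sum_aL_a\xi_a}=\sum_a\ip{Q(e_a\otimes u)}{L_a\xi}$.

The next lemma bounds the curvature available along a dominated family.

\begin{lemma}[Curvature bound]\label{lem:curvature}
Let $J\ge2$, $d\ge J^4$ and $r\ge J^4\log^8d$. Let $\xi$ be a family of
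polynomials of degree at most $J$ on $\R^d$, dominated by $\psi$. Let $v$ be a
smooth vector field whose Jacobian is symmetric and positive semidefinite. The
triple $(\xi,\psi,v)$ may be random, but is independent of $w\sim\gamma$. Suppose
that, at the point $w$,
\[
 \E|\xi|^2\le1,\qquad\E|\psi|^2\le1/r,\qquad\E|v|^2\le1,\qquad\E|\nabla v|^2<\infty .
\]
Then $\E\ip{\nabla v}{(\xi\xi^\top)^{1/2}}\le C$.
\end{lemma}

\begin{proof}
Replace $\xi$ by $\bigoplus_{p\le J}(2J)^{-p/2}\nabla^p\xi$, treating derivative
indices as labels, and do the same for $\psi$. Domination persists, and
$\Sigma=\xi\xi^\top$ increases. The two second moments at most double, because
$\E|\nabla u|^2\le J\,\E|u|^2$ in degree at most $J$. We now have
\begin{equation}\label{eq:closed}
 \sum_k\partial_k\xi\,\partial_k\xi^\top\preceq2J\Sigma .
\end{equation}

Let $P=\sum sW_s(\Sigma)$, summed over any finite set of scales. By
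\eqref{eq:sqrt} and $\nabla v\succeq0$, it suffices to bound $\E\ip{\nabla v}P$
uniformly. Applying \ref{f:div} to the rows of $P$ gives
\[
 (\E\ip{\nabla v}P)^2\le\E|P|^2+\E\Omega,\qquad
 \Omega=\sum_{k,b}\ip{\partial_kP\,e_b}{\partial_bP\,e_k}.
\]
Here $\E|P|^2\le C$ by \eqref{eq:sqrt}. We bound $\Omega$ pointwise.

At a given point, put $\rho=|\xi|$. The quantity $\Omega$ does not depend on the
orthonormal basis. Choose one in which the matrix
$(\ip{\partial_k\psi}{\partial_b\psi})_{k,b}$ is diagonal, with entries $g_k$, and
put $g=\sum_kg_k$. For a label $u$ and $t\ge0$, apply domination to the forms
$L_a=\sum_{k:g_k\le t}\ip{\partial_k\xi_a}u\,\partial_k$, evaluated at this point.
The result is
\begin{equation}\label{eq:lowg}
 \sum_{k:\,g_k\le t}|\partial_k\xi\,u|^2\le t\,|u|^2 .
\end{equation}

With $R=(\Sigma+s^2)^{-1}$, we have $\partial_k(sW_s)=M_k+M_k^\top$, where
\[
 M_k=s^2R\,\partial_k\xi\,V,\qquad V=s\,\xi^\top R,\qquad
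 |V|_\op\le\tfrac12,\qquad|V|\le\rho/s .
\]
By \eqref{eq:closed},
\begin{equation}\label{eq:Mk}
 \sum_kM_kM_k^\top\preceq Js^2I,\qquad
 \sum_k|M_k|^2\le2J\min(ds^2,\ \rho^2,\ \rho^4/s^2).
\end{equation}
Consider the pairs $(k,b)$ with $g_k\le g_b$, and let $0<\eta\le1$. We claim that
\begin{equation}\label{eq:triangle}
 \sum_{g_k\le g_b}|M_ke_b|^2\le g,\qquad
 \sum_{g_k\le g_b}|M_k^\top e_b|^2\le\eta\rho^2+Jg/\eta .
\end{equation}
The first bound is \eqref{eq:lowg} with $t=g_b$ and $u=Ve_b$, summed over $b$. In
the second, the terms with $g_k\le\eta s^2$ contribute at most
$\eta s^2|V|^2\le\eta\rho^2$, again by \eqref{eq:lowg}. The other terms have
$g_b>\eta s^2$. There are at most $g/(\eta s^2)$ such $b$, and each contributes at
most $Js^2$ by \eqref{eq:Mk}.

By symmetry in $(k,b)$,
\[
 |\Omega|\le2\,|\nabla P|\Bigl(\sum_{g_k\le g_b}|\partial_kP\,e_b|^2\Bigr)^{1/2}.
\]
Summing \eqref{eq:Mk} over the scales gives $|\nabla P|\le C\sqrt J\rho\log d$.
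For the last factor, use \eqref{eq:triangle} on the $O(\log d)$ scales in
$[\rho/d,\rho d]$ and \eqref{eq:Mk} on the others. Thus
\[
 |\Omega|\le C\sqrt J\,\rho\log^2d\,\Bigl(\sqrt\eta\,\rho+\sqrt{Jg/\eta}\Bigr)
 +\frac{CJ\rho^2\log d}{\sqrt d}.
\]
Finally, $\E\rho^2\le2$ and $\E g\le2J/r$. Taking $\eta=1/(J\log^4d)$ gives
$\E|\Omega|\le C$.
\end{proof}

\subsection{Positive semidefinite martingales with small jumps}

\begin{lemma}[Martingale inequality]\label{lem:martingale}
Let $\E_0,\dots,\E_m$ be the conditional expectations of a filtration. Let
$H\succeq0$ be a random matrix with $\E|H|^2\le K$, and put $H_k=\E_kH$ and
$\Delta_k=H_k-H_{k-1}$. Suppose that there are random matrices $S,U_k\succeq0$ with
\begin{equation}\label{eq:jumps}
 \pm\Delta_k\preceq\E_{k-1}S+U_k,\qquad \E|S|^2+\sum_k\E|U_k|^2\le\kappa^2 .
\end{equation}
Let $T_k$ be adapted symmetric matrices with $\sum_k\E|T_k|^2\le1$. Put
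$\Sigma=\sum_k\E_{k-1}T_k^2$ and $h=\E\ip H{\Sigma^{1/2}}$. Then
\[
 \sum_k\E\ip{\Delta_k}{T_k}\le C\bigl(K^{1/4}h^{1/2}+\kappa\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Decomposition by scale.}
Let $\Sigma_k=\sum_{i\le k}\E_{i-1}T_i^2$, which is predictable. At step $k$,
dropping the index $k$, define
\[
 V_s=I-W_s(\Sigma_k),\quad\Phi_s=V_s-V_{s/2},\quad\Psi_s=V_s+V_{s/2},\quad
 Z_s=\Phi_s^{1/2}T\Psi_s .
\]
Almost surely $T$ vanishes on $\ker\Sigma_k$. Hence
$T=\sum_s(V_sTV_s-V_{s/2}TV_{s/2})$, and by symmetry
\[
 \ip\Delta T=\sum_s\ip\Delta{\Phi_s^{1/2}Z_s},\qquad
 \sum_s\Phi_s\preceq I,\qquad\sum_s|Z_s|^2\le4|T|^2 .
\]
Put $A_k=\sum_ss^{-1}\bigl(\Phi_s^{1/2}Z_sZ_s^\top\Phi_s^{1/2}+Z_s^\top Z_s\bigr)$.
The resolvent identity gives
\[
 V_s(\Sigma_k-\Sigma_{k-1})V_s\preceq s^2\bigl(W_s(\Sigma_k)-W_s(\Sigma_{k-1})\bigr).
\]
Since $A_k\preceq C\sum_ss^{-1}V_sT^2V_s$, telescoping and \eqref{eq:sqrt} yield
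$\sum_k\E_{k-1}A_k\preceq C\Sigma^{1/2}$. Therefore
\begin{equation}\label{eq:star}
 \sum_k\E\ip{H_{k-1}}{A_k}\le Ch,\qquad\sum_k\E\ip{\E_{k-1}S}{A_k}\le C\kappa .
\end{equation}
Split $Z_s=Z_s'+Z_s''$ according to whether the singular values are at most $s$
or larger than $s$. Put $\mu=\sqrt K\,s$ and $R_\mu=(H_{k-1}+\mu)^{-1}$. We bound
in turn the pairing of $\Delta$ with the three terms of
\[
 \Phi_s^{1/2}Z_s=\Phi_s^{1/2}Z_s''+(I-\mu R_\mu)\Phi_s^{1/2}Z_s'+\mu R_\mu\Phi_s^{1/2}Z_s' .
\]

\emph{Large singular values.}
Write $\bar S=\E_{k-1}S$. By \eqref{eq:jumps}, $\Delta=NON^\top$, where
$N=(\bar S^{1/2},U^{1/2})$ and $O$ is a contraction of $\R^{2d}$. Let
$\Delta^\circ=U^{1/2}O_{22}U^{1/2}$. Then $|\Delta^\circ|\le|U|$, and the pairing
of $\Delta^\circ$ with $\sum_s\Phi_s^{1/2}Z_s''$ is at most $2|U||T|$. For vectors
$u,v$ and $t>s$, the other three blocks of $O$ give
\[
 t\,\ip u{(\Delta-\Delta^\circ)v}\le\frac{t^2}s\bigl(\ip u{\bar Su}+\ip v{\bar Sv}\bigr)
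 +\frac s2\bigl(\ip u{Uu}+\ip v{Uv}\bigr).
\]
Apply this to each singular triple $(t,u_0,v)$ of $Z_s''$, with
$u=\Phi_s^{1/2}u_0$, and sum. The total is at most
$\ip{\bar S}{A_k}+\ip U{\sum_sB_s}$, where $0\preceq B_s\preceq sI$ and
$\tr B_s\le s\operatorname{rank}Z_s''\le|Z_s|^2/s$. By \eqref{eq:geom},
$|\sum_sB_s|\le4|T|$. Summing over $k$ and using \eqref{eq:star}, the first term
contributes at most $C\kappa$.

\emph{Large eigenvalues of $H_{k-1}$.}
For $\lambda\ge0$ and vectors $y_\mu$, Cauchy--Schwarz gives
\[
 \Bigl|\sum_\mu\frac{\lambda}{\lambda+\mu}\,y_\mu\Bigr|^2\le
 \sum_\mu\frac{\lambda\mu}{(\lambda+\mu)^2}\cdot\sum_\mu\frac\lambda\mu|y_\mu|^2
 \le C\sum_\mu\frac\lambda\mu|y_\mu|^2 .
\]
Apply this row by row in an eigenbasis of $H_{k-1}$. We obtain
\[
 \Bigl|\sum_s(I-\mu R_\mu)\Phi_s^{1/2}Z_s'\Bigr|^2\le CK^{-1/2}\ip{H_{k-1}}{A_k}.
\]
By \eqref{eq:star} and $\sum_k\E|\Delta_k|^2\le K$, the second term contributes
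at most $CK^{1/4}h^{1/2}$.

\emph{The main term.}
Let $R_\mu'=(H_k+\mu)^{-1}$. By Cauchy--Schwarz, the third term contributes at
most $(\Theta_1\Theta_2)^{1/2}$, where
\[
 \Theta_1=\sum_{k,s}\E\,\mu^3\ip{\Phi_s}{R_\mu\Delta R_\mu'\Delta R_\mu},\qquad
 \Theta_2=\sum_{k,s}\E\ip{I+H_k/\mu}{Z_s'^\top Z_s'}.
\]
Put $\chi(M)=M^2(M+\mu)^{-1}=M-\mu+\mu^2(M+\mu)^{-1}$. Since
$R_\mu'=R_\mu-R_\mu\Delta R_\mu+R_\mu\Delta R_\mu'\Delta R_\mu$, we have
\[
 \mu^2\,\E_{k-1}\bigl[R_\mu\Delta R_\mu'\Delta R_\mu\bigr]=\E_{k-1}\chi(H_k)-\chi(H_{k-1}),
\]
and this matrix is positive semidefinite. Also $\Phi_s\preceq W_{s/2}(\Sigma_k)$,
which is predictable and increases with $k$. Summation by parts and
$0\preceq\chi(M)\preceq M$ now give
\[
 \Theta_1\le\sum_s\mu\,\E\ip{W_{s/2}(\Sigma)}H\le C\sqrt K\,h .
\]
In $\Theta_2$, write $H_k=H_{k-1}+\Delta$. By \eqref{eq:geom},
$|\sum_sZ_s'^\top Z_s'/s|\le4|T|$. Hence
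$\Theta_2\le4+CK^{-1/2}(h+\sqrt K)$. This is at most $C$, since $h\le\sqrt K$ by
Cauchy--Schwarz.
\end{proof}

\subsection{Extracting dominated tests}

Let $\zeta_1,\zeta_2,\dots$ be independent with law $\gamma$. A function is
\emph{multi-affine} if it is affine in each $\zeta_j$. For a Hilbert-valued
function $\phi$, put $\lambda(\phi)=|\E\phi\phi^\top|_\op$. The next lemma shows
that if $\lambda(\phi)$ is very small compared with $\norm\phi^2$, then $\phi$
correlates with many dominated tests. A $d\times d$ matrix with entries in
$\cV\otimes\cH$ defines two families, obtained by treating one or the other matrix
index as part of the label.

\begin{lemma}[Dominated tests]\label{lem:sweep}
Let $d\ge2$, $0\le m\le J$, $D\ge2$ and $r\ge C_1J^3\log d$, where $C_1$ is a
large universal constant. Let $\phi(\zeta_1,\dots,\zeta_m)$ be multi-affine, and
let $\cH$ be the span of its values. For $1\le i<j\le m$, there is an
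$\R^{d\times d}\otimes\cH$-valued function $T_{ij}$ of the variables other than
$\zeta_i,\zeta_j$, multi-affine in $\zeta_{<i}$, with the following properties.
Put $p_{ij}=\E\ip\phi{\zeta_i^\top T_{ij}\zeta_j}$.
\begin{enumerate}[label=(\roman*)]
\item $\norm{T_{ij}}^2\le p_{ij}$.
\item For fixed $\zeta_{>i}$, each of the two families defined by $T_{ij}$ is
dominated by a polynomial $\psi$ in $\zeta_{<i}$, and $\E|\psi|^2\le p_{ij}/r$
after averaging over all variables.
\item $\norm\phi^2\le CD^{-2}\sum_{i<j}p_{ij}+2(2r^2)^J(d+1)^D\lambda(\phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A sweep from right to left.}
For each binary word $\omega=(\omega_{j+1},\dots,\omega_m)$, we define an operator
$E_\omega$ on $\cH$ that depends only on $\zeta_{>j}$. For the empty word, it is
the identity. Given $E_\omega$, put
\[
 \phi_\omega=E_\omega\phi=u_0+\sum_{a=1}^d\zeta_{j,a}u_a,\qquad
 \lambda_\omega=|\E_{\le j}\phi_\omega\phi_\omega^\top|_\op .
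\]
Here the $u_a$ do not depend on $\zeta_j$, and $\E_{\le j}$ integrates
$\zeta_1,\dots,\zeta_j$. Define two spectral projectors:
\begin{itemize}
\item $\Pi_\omega$, that of $\E_{<j}\phi_\omega\phi_\omega^\top$ on $\cH$, for the
eigenvalues above $r^2\lambda_\omega$;
\item $Q_\omega$, that of $(\E_{<j}u_au_b^\top)_{1\le a,b\le d}$ on
$\R^d\otimes\cH$, for the eigenvalues above $r\lambda_\omega$.
\end{itemize}
The first depends on $\zeta_{\ge j}$ and the second on $\zeta_{>j}$. Set
$E_{1\omega}=\Pi_\omega E_\omega$ and $E_{0\omega}=(I-\Pi_\omega)E_\omega$. Then
$\sum_\omega E_\omega^\top E_\omega=I$ over the words of any given length.

Since $\sum_a\E_{<j}u_au_a^\top\preceq\lambda_\omega I$, the projector $Q_\omega$
satisfies \eqref{eq:thin}. We also let $Q_\omega$ act on $\cH$-valued functions, by
keeping the part that is linear in $\zeta_j$ and projecting its coefficient. This
action is an orthogonal projection in $L^2$.

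\emph{Words with few ones carry little mass.}
We have $\lambda_{0\omega}\le r^2\lambda_\omega$ and, by Cauchy--Schwarz,
$\lambda_{1\omega}\le(1+|\zeta_j|^2)\lambda_\omega$. For a word of full length,
$\lambda_\omega=|\phi_\omega|^2$. Writing $|\omega|$ for the number of ones, we get
\begin{equation}\label{eq:few}
 \sum_{\omega\in\{0,1\}^m,\ |\omega|<D}\norm{\phi_\omega}^2\le(2r^2)^J(d+1)^D\lambda(\phi).
\end{equation}

\emph{The two projectors nearly agree.}
We claim that
\begin{equation}\label{eq:agree}
 \norm{\Pi_\omega(I-Q_\omega)\phi_\omega}^2\le\frac{CJ\log d}r\,\norm{\phi_\omega}^2 .
\end{equation}
Fix $\zeta_{>j}$ with $\lambda_\omega>0$, and write
$(I-Q_\omega)\phi_\omega=u_0+\sum_a\zeta_{j,a}u_a'$. View the coefficients as
matrices from the multi-affine functions of $\zeta_{<j}$ to $\cH$. Both dimensions
are at most $(d+1)^J$. By the definition of $Q_\omega$,
\[
 u_0u_0^\top+\sum_au_a'u_a'^\top\preceq\lambda_\omega I,\qquad
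 \sum_au_a'^\top u_a'\preceq r\lambda_\omega I .
\]
By \ref{f:tropp}, the squared operator norm of $u_0+\sum_a\zeta_{j,a}u_a'$ has
$L^2(\zeta_j)$ norm at most $Cr\lambda_\omega J\log d$. The rank of $\Pi_\omega$ is
at most $\E_{<j}|\phi_\omega|^2/(r^2\lambda_\omega)$. As $\phi_\omega$ is affine in
$\zeta_j$, this bound has $L^2(\zeta_j)$ norm at most
$3\,\E_{\le j}|\phi_\omega|^2/(r^2\lambda_\omega)$. Finally,
$\E_{<j}|\Pi_\omega(I-Q_\omega)\phi_\omega|^2$ is at most the rank times the squared
operator norm. Cauchy--Schwarz in $\zeta_j$ proves \eqref{eq:agree}.

\emph{The tests.}
Fix $i<j$, and let $\omega$ range over the words $(\omega_{i+1},\dots,\omega_m)$
with $\omega_j=1$. Put $\omega'=(\omega_{j+1},\dots,\omega_m)$. Factor
$E_\omega=E_\omega'E_{\omega'}$, where the product $E_\omega'$ ends on the right
with $\Pi_{\omega'}$. Define
\[
 L_\omega=Q_\omega E_\omega'Q_{\omega'}E_{\omega'},\qquad
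 \Xi=\sum_\omega L_\omega^*L_\omega\phi
 =\sum_\omega E_{\omega'}^\top Q_{\omega'}E_\omega'^\top L_\omega\phi .
\]
None of these operators involves $\zeta_{<i}$, and only $Q_\omega$ involves
$\zeta_i$. Thus $\Xi$ is linear in $\zeta_i$, linear in $\zeta_j$, and multi-affine
in $\zeta_{<i}$. Define $T_{ij}$ by $\Xi=\zeta_i^\top T_{ij}\zeta_j$. Then
$p_{ij}=\sum_\omega\norm{L_\omega\phi}^2$. Since
$\sum_\omega L_\omega^*L_\omega\preceq I$, (i) follows.

For (ii), consider first the index attached to $\zeta_i$. The coefficient of
$L_\omega\phi$ lies in the range of $Q_\omega$, so by \eqref{eq:thin} it is
dominated by $r^{-1/2}$ times itself. Take the direct sum over $\omega$ and the
direct integral over $\zeta_j$. With the other variables fixed, the map
$(y_\omega)\mapsto\sum_\omega E_{\omega'}^\top Q_{\omega'}E_\omega'^\top y_\omega$
is a contraction of the labels. This proves the claim for the first index.

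For the index attached to $\zeta_j$, write
$\Xi=\sum_{\omega'}E_{\omega'}^\top v_{\omega'}$. Here $v_{\omega'}$ lies in the
range of $Q_{\omega'}$, and $\sum_{\omega'}\norm{v_{\omega'}}^2\le p_{ij}$. The same
argument applies, with the contraction
$(v_{\omega'})\mapsto\sum_{\omega'}E_{\omega'}^\top v_{\omega'}$.

For (iii), note that
\[
 \phi_{1\omega}=\Pi_\omega L_\omega\phi+\Pi_\omega(I-Q_\omega)\phi_\omega
 +\Pi_\omega Q_\omega E_\omega'(I-Q_{\omega'})\phi_{\omega'} .
\]
Square, sum over $\omega$, and apply \eqref{eq:agree} to the last two terms. The
full words with ones at both $i$ and $j$ therefore have total mass at most
$3p_{ij}+Cr^{-1}J\log d\,\norm\phi^2$. Summing over the pairs and taking $C_1$
large gives
\[
 \binom D2\sum_{\omega\in\{0,1\}^m,\ |\omega|\ge D}\norm{\phi_\omega}^2
 \le3\sum_{i<j}p_{ij}+\tfrac12\norm\phi^2 .
\]
Together with \eqref{eq:few}, this proves (iii).
\end{proof}

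\subsection{Proof of the upper bound in Theorem~\ref{thm:entropy}}

Let $K=\lceil C_2\varepsilon^{-2}\rceil$, where $C_2$ is a large universal
constant, and put $J=K^4$. We may assume $d\ge J^4$. Indeed, adding unused
coordinates preserves packings, and the required increase changes $\log d$ by at
most a constant factor. Set
\[
 D=\lceil K^{3/4}\rceil,\qquad q=K^5,\qquad r=C_1J^4\log^8d,\qquad
 \sqrt\tau=KJ(2r^2)^J(d+1)^{D+1}.
\]

\medskip\noindent\emph{Step 1: smoothing.}
Let $f$ be uniformly distributed on a finite $\varepsilon$-separated subset of
$\cC_1$. Let $F=\sum_ke^{-k/K}f_k$ be its image under the Ornstein--Uhlenbeck
semigroup. By Mehler's formula, $F$ is smooth and convex. The Hermite expansion
gives
\begin{equation}\label{eq:smooth}
 \norm{F-f}^2\le1/K,\qquad\norm F\le1,\qquad\norm{\nabla^pF}^2\le K^{p-1}\quad(1\le p\le4).
\end{equation}

\medskip\noindent\emph{Step 2: an auxiliary experiment.}
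For $0\le\ell\le J$ and $y\in\R^d$, define recursively an observation
$\cD_\ell(y)$ of $F$. It has two parts.
\begin{itemize}
\item A number $t$, uniform on $[\tau,2\tau]$, and the function
$\sqrt t\,F(y+\cdot)$ plus white noise in $L^2(N(0,\frac\ell JI_d))$.
\item If $\ell\ge1$, an integer $\nu$, uniform on $\{0,\dots,q-1\}$, and $\nu$
\emph{children}. These are independent copies of
$\bigl(\zeta,\cD_{\ell-1}(y+\zeta/\sqrt J)\bigr)$, with $\zeta\sim\gamma$.
\end{itemize}
All auxiliary variables are drawn independently. Now take fresh vectors
$\zeta_1,\dots,\zeta_J$, and put
\[
 y_\ell=J^{-1/2}\sum_{j>\ell}\zeta_j,\qquad X=y_0\sim\gamma .
\]
Draw one observation $\cD_\ell(y_\ell)$ for each $\ell$. Let $\cG_\ell$ be generated
by $\zeta_{>\ell}$ and by the $\cD_k(y_k)$ with $k\ge\ell$. Let $\cF_\ell$ be
generated by $\cG_\ell$ and all the $\zeta_j$, and write
$\E_\ell=\E[\,\cdot\mid\cF_\ell]$. These $\sigma$-fields grow as $\ell$ decreases.
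The vectors $\zeta_{\le\ell}$ are independent of $(F,\cG_\ell)$. Hence
$\E_\ell F(X)=F_\ell(X)$, where $F_\ell=\E[F\mid\cG_\ell]$, and likewise for
derivatives.

We need three properties. First, $\cD_J(0)$ contains at most $q^J$ white-noise
observations, and each has mean squared signal at most $2\tau$. By
\ref{f:channel}, the mutual information satisfies
\begin{equation}\label{eq:info}
 I(f;\cG_J)\le\tau q^J .
\end{equation}

Second, let $C_\ell$ be the covariance operator of $F(y_\ell+\cdot)$ given
$\cG_\ell$, acting on $L^2(N(0,\frac\ell JI_d))$. Condition on all observations
except the white-noise part of $\cD_\ell(y_\ell)$, and integrate \ref{f:channel}
over $t$. This gives
\begin{equation}\label{eq:cov}
 \E|C_\ell|^2\le1/\tau .
\end{equation}

Third, if $V$ is a Hilbert-valued function of $F$ and $(\zeta_j)_{j\ne\ell}$, then
\begin{equation}\label{eq:pin}
 \E|\E_{\ell-1}V-\E_\ell V|^2\le\E|V|^2/q .
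\end{equation}
Indeed, $(\zeta_\ell,\cD_{\ell-1}(y_{\ell-1}))$ is distributed as one more child of
$\cD_\ell(y_\ell)$. Consider the martingale obtained from $V$ by revealing these
children one at a time, given the other data in $\cG_\ell$ and $\zeta_{<\ell}$. The
left side of \eqref{eq:pin} is its mean squared increment at the independent
uniform time $\nu$.

Put $\delta_\ell=F_{\ell-1}(X)-F_\ell(X)$. By orthogonality and \eqref{eq:cov} with
$\ell=0$,
\begin{equation}\label{eq:total}
 \E\norm{F-F_J}^2\le\tau^{-1/2}+\sum_{\ell=1}^J\E\delta_\ell^2 .
\end{equation}
We will show that the right side is at most $C/K$.

\medskip\noindent\emph{Step 3: the Hessian martingale has small jumps.}
Let $H=\nabla^2F(X)\succeq0$ and $\Delta_\ell=(\E_{\ell-1}-\E_\ell)H$. Expand $H$ in
Hermite polynomials of $\zeta_\ell$, as $H^0+G+H^{\ge2}$. By \eqref{eq:pin},
\ref{f:poincare} and \eqref{eq:smooth}, the contributions of $H^0$ and $H^{\ge2}$
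to $\Delta_\ell$ have mean squares at most $K/q$ and $K^3/J^2$.

The linear part is $G=\sum_a\zeta_{\ell,a}A_a$, where $A_a$ is the average of
$J^{-1/2}\partial_a\nabla^2F(X)$ over $\zeta_\ell$. Put
\[
 S_\ell=\Bigl(\sum_aA_a^2\Bigr)^{1/2},\qquad
 S_*=J^{-1/2}\Bigl(\sum_a\bigl(\partial_a\nabla^2F(X)\bigr)^2\Bigr)^{1/2}.
\]
Both have mean square at most $K^2/J$. By \ref{f:ay} and \ref{f:poincare},
$\E|S_\ell-S_*|^2\le2K^3/J^2$. Since $S_\ell$ does not involve $\zeta_\ell$,
\eqref{eq:pin} applies to it. Hence both $\E_{\ell-1}S_\ell$ and $\E_\ell S_\ell$
are within mean squared distance $CK^3/J^2$ of $\E_\ell S_*$.

Apply Lemma~\ref{lem:gauss} to $G$, given $F$ and $(\zeta_j)_{j\ne\ell}$, with
$\beta=K^{3/4}$. Take the conditional expectations $\E_{\ell-1}$ and $\E_\ell$, and
bound each symmetric error matrix by its absolute value. We obtain
$\pm\Delta_\ell\preceq\E_\ell(4\beta S_*)+U_\ell$, with $U_\ell\succeq0$ and
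\[
 \sum_\ell\E|U_\ell|^2\le CJ\Bigl(\frac Kq+\frac{\beta^2K^3}{J^2}+\frac{K^2}{\beta^2J}\Bigr)
 \le C\sqrt K .
\]
Also $\E|4\beta S_*|^2\le16$. Thus \eqref{eq:jumps} holds, with time read
backwards and $\kappa\le CK^{1/4}$.

\medskip\noindent\emph{Step 4: the increments have small operator norm.}
Let $\sM_\ell$ be the orthogonal projection onto the functions that are
multi-affine in $\zeta_1,\dots,\zeta_{\ell-1}$. Apply \ref{f:poincare} in each of
these variables, and use the orthogonality of martingale increments. This gives
\begin{equation}\label{eq:affine}
 \sum_\ell\E|\delta_\ell-\sM_\ell\delta_\ell|^2\le K/J,\qquad
 \sum_\ell\E|\Delta_\ell-\sM_\ell\Delta_\ell|^2\le K^3/J .
\end{equation}

Condition on $(\cG_\ell,\zeta_\ell)$. Regard $\bar\phi_\ell=\sM_\ell\delta_\ell$ as a
multi-affine function of $\zeta_{<\ell}$ with values in the Hilbert space of
square-integrable functions of $\cD_{\ell-1}(y_{\ell-1})$. Define $\wt\phi_\ell$ in
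the same way, after replacing $F(X)$ by its affine part in $\zeta_\ell$. By
\ref{f:poincare}, $\E\norm{\bar\phi_\ell-\wt\phi_\ell}^2\le K/J^2$. On affine
functions, evaluation at $\zeta_\ell$ has squared norm $1+|\zeta_\ell|^2$. Since
conditional expectation reduces variance,
\[
 \lambda(\wt\phi_\ell)\le(1+|\zeta_\ell|^2)\,|C_\ell|_\op .
\]
Let $\Pi$ be the spectral projector of $\E_{<\ell}\bar\phi_\ell\bar\phi_\ell^\top$ for
the eigenvalues above $4\lambda(\wt\phi_\ell)$, and put
$\phi_\ell=(I-\Pi)\bar\phi_\ell$. Then
\[
 \norm{\Pi\wt\phi_\ell}^2\le\lambda(\wt\phi_\ell)\operatorname{rank}\Pi
 \le\tfrac14\norm{\Pi\bar\phi_\ell}^2,
\]
so that $\norm{\Pi\bar\phi_\ell}\le2\norm{\bar\phi_\ell-\wt\phi_\ell}$. With
\eqref{eq:cov} and \eqref{eq:affine}, we conclude that
\begin{equation}\label{eq:phi}
 \sum_\ell\E\delta_\ell^2\le\sum_\ell\E\norm{\phi_\ell}^2+\frac{5K}J,\qquad
 \E\lambda(\phi_\ell)\le\frac{4(d+1)}{\sqrt\tau}.
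\end{equation}

Apply Lemma~\ref{lem:sweep} conditionally to each $\phi_\ell$. The construction
uses only spectral projectors, so it is measurable. It gives tests $T_{ij}^\ell$
and numbers $p_{ij}^\ell$ for $i<j<\ell$. Put
$P_{ij}=\sum_{\ell>j}\E p_{ij}^\ell$. By \eqref{eq:total}, \eqref{eq:phi},
Lemma~\ref{lem:sweep}(iii) and the choice of $\tau$,
\begin{equation}\label{eq:reduce}
 \E\norm{F-F_J}^2\le\frac C{D^2}\sum_{i<j}P_{ij}+\frac CK .
\end{equation}

\medskip\noindent\emph{Step 5: convexity bounds each $P_{ij}$.}
We claim that
\begin{equation}\label{eq:Pij}
 P_{ij}\le CJ^{-2}\sqrt{KJ/i}.
\end{equation}
Fix $i<j$ with $P=P_{ij}>0$. The entries of $T^\ell=T_{ij}^\ell$ are functions of
the new observation, so $T^\ell$ is an $\cF_{\ell-1}$-measurable random matrix. By
Lemma~\ref{lem:sweep}(i), $\sum_\ell\E|T^\ell|^2\le P$. Its entries lie in the range
of $I-\Pi$, so we may replace $\phi_\ell$ by $\bar\phi_\ell$ in $p_{ij}^\ell$. Gaussian
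integration by parts in $\zeta_i$ and $\zeta_j$, followed by \eqref{eq:affine}, gives
\begin{equation}\label{eq:ibp}
 JP=\sum_{\ell>j}\E\ip{\sM_\ell\Delta_\ell}{T^\ell}
 \le\sum_{\ell>j}\E\ip{\Delta_\ell}{T^\ell}+\sqrt P .
\end{equation}
By Cauchy--Schwarz, the equality already gives $P\le K/J^2$. This proves
\eqref{eq:Pij} for $i=1$.

For $i\ge2$, put $w=(i-1)^{-1/2}\sum_{k<i}\zeta_k$. Then $X=\alpha w+y_{i-1}$, with
$\alpha^2=(i-1)/J$. For $\ell>j$, the matrix $\Delta_\ell$ depends on $\zeta_{<i}$
only through $w$. We may therefore average $T^\ell$ over $\zeta_{<i}$ given $w$.
This preserves its pairing with $\Delta_\ell$, its norm bound, and domination. It
makes $T^\ell$ a polynomial in $w$ of degree at most $J$.

Let $\xi$ be the direct sum, over $\ell>j$, of the two families defined by
$T^\ell/\sqrt{2P}$. Then $\E|\xi|^2\le1$. By Lemma~\ref{lem:sweep}(ii), $\xi$ is
dominated by some $\psi$ with $\E|\psi|^2\le1/r$. The symmetric matrices
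$\wh T^\ell=(T^\ell+T^{\ell\top})/(2\sqrt P)$ satisfy
\[
 \Sigma:=\sum_{\ell>j}\E_\ell(\wh T^\ell)^2\preceq
 \frac1{2P}\sum_{\ell>j}\E_\ell\bigl[T^\ell T^{\ell\top}+T^{\ell\top}T^\ell\bigr]=\xi\xi^\top .
\]
The vector field $v(w)=\nabla F(\alpha w+y_{i-1})$ has Jacobian $\alpha H\succeq0$,
and $\E|v|^2\le1$. The functions $\xi,\psi,v$ are determined by
$(F,\cG_j,\zeta_{\ge i})$, which is independent of $w$. Lemma~\ref{lem:curvature}
and the operator monotonicity of the square root give
\[
 h=\E\ip H{\Sigma^{1/2}}\le C/\alpha .
\]
By Step~3, Lemma~\ref{lem:martingale} applies to the $\wh T^\ell$. With
\eqref{eq:ibp}, it yields $J\sqrt P\le CK^{1/4}\alpha^{-1/2}$. This is
\eqref{eq:Pij}.

\medskip\noindent\emph{Step 6: conclusion.}
Summing \eqref{eq:Pij} gives $\sum_{i<j}P_{ij}\le C\sqrt K$. Since
$D^2\ge K^{3/2}$, \eqref{eq:reduce} and \eqref{eq:smooth} imply
\[
 \E\norm{f-F_J}^2\le C/K\le\varepsilon^2/8
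\]
when $C_2$ is large enough. The packing element nearest to $F_J$ therefore equals
$f$ with probability at least $1/2$. By Fano's inequality and \eqref{eq:info}, the
logarithm of the size of the packing is at most $2(\tau q^J+\log2)$. A maximal
packing is a net, so
\[
 \log\log\cN(d,\varepsilon)\le C\bigl(D\log d+J\log J+J\log\log d\bigr).
\]
It remains to note that $J\log\log d\le\log d+J\log J$, that
$D\le C\varepsilon^{-3/2}$, and that $J\log J\le C\varepsilon^{-9}$.\qed

\section{Supplementary Material}

\subsection{Proof of the lower bound in Theorem~\ref{thm:entropy}}

The construction is the ground-state energy of a spherical spin glass, viewed as a
function of the external field.

\begin{lemma}[A random convex function]\label{lem:lower}
Let $D\ge1$ and $d\ge24D^2$. There is a random centered convex $1$-Lipschitz
function $f$ with the following property. For every observation $\mathcal O$ of $f$
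and every estimator $\wh f$ based on $\mathcal O$,
\[
 \bigl(\E\norm{\wh f-f}^2\bigr)^{1/2}\ge\frac1{8D}
 -\Bigl(2I(f;\mathcal O)\Big/\binom dD\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\mathbf g$ be a $D$-tensor with independent standard Gaussian entries. Put
$G(u)=\ip{\mathbf g}{u^{\otimes D}}$ and $\delta=1/(4D)$. Let $f$ be the centered
version of
\[
 f^\circ(x)=\max_{|u|=1}\bigl\{\ip ux+\delta G(u)\bigr\}.
\]
Let $u_*$ be a maximizer, and put $\bar x=x/|x|$. Comparing $u_*$ with $\bar x$ gives
\[
 \tfrac14|x|\,|u_*-\bar x|^2\le
 \max_{|u|=1}\bigl\{\delta(G(u)-G(\bar x))-\tfrac14|x|\,|u-\bar x|^2\bigr\}.
\]
On the sphere, $\E(G(u)-G(v))^2=2(1-\ip uv^D)\le D|u-v|^2$. The Sudakov--Fernique
inequality \citep[Theorem~2.2.3]{adler2007} states that, among Gaussian processes
with equal means, larger increment variances give a larger expected maximum. We may
thus replace $G(u)$ by $\sqrt D\ip\zeta u$, and the expected maximum is at most
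$\delta^2Dd/|x|$. Since $\int d\,|x|^{-2}\,\gamma(dx)\le2$, averaging over
$x\sim\gamma$ gives
\[
 \E\ip{u_*}{\bar x}^D\ge1-\tfrac D2\,\E|u_*-\bar x|^2\ge1-4\delta^2D^2=\tfrac34 .
\]

Let $\pi(x)$ be the tensor $\bar x^{\otimes D}$ with all entries having a repeated
index set to zero. The removed part has mean squared norm at most
$3\binom D2/d\le1/16$. Put $G'(x)=\ip{\mathbf g}{\pi(x)}$, a centered function.
Integration by parts in $\mathbf g$ gives
\[
 \E\ip f{G'}=\delta\,\E\ip{u_*^{\otimes D}}{\pi(x)}\ge\delta/2 .
\]
Moreover, $G'=\sum_{|S|=D}g_S\sqrt{D!}\prod_{a\in S}\bar x_a$, with independent
standard Gaussian coefficients $g_S$. The functions in this sum are orthogonal, and
each has squared norm at most $1/\binom dD$. A law with mean $m$ has relative
entropy at least $|m|^2/2$ with respect to the standard Gaussian. Hence
\[
 \E\bigl\lVert\E[G'\mid\mathcal O]\bigr\rVert^2\le2I(f;\mathcal O)\Big/\binom dD .
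\]
We may assume $\norm{\wh f}\le1$. Write $\ip f{G'}=\ip{f-\wh f}{G'}+\ip{\wh f}{G'}$,
and apply Cauchy--Schwarz to each term, using $\E\norm{G'}^2\le1$.
\end{proof}

Take $D=\lfloor1/(16\varepsilon)\rfloor\ge8$, so that $d\ge24D^2$. Let $\mathcal O$
be the point nearest to $f$ in an $\varepsilon$-net of size $\cN$.
Lemma~\ref{lem:lower} gives
\[
 \log\cN\ge\frac1{512D^2}\binom dD\ge\frac{(24d)^{D/2}}{512D^2}\ge d^{D/2}
 \ge d^{1/(64\varepsilon)} .
\]
Only centered convex $1$-Lipschitz functions were used.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

We have $\binom dk\ge d^{k/2}$ for $k\le\sqrt d$. Under
Assumption~\ref{ass:window} and for large $n$, it follows that
\[
 1\le D^*\le2\log n/\log d\le2(\log n)^{1/6}.
\]

For the upper bound, take $\varepsilon=C_3(D^*)^{-2/3}$. If $\varepsilon>1/128$,
the bound is trivial, because the loss is at most $4B$. Otherwise,
\[
 \varepsilon^{-3/2}\log d+\varepsilon^{-9}\le\bigl(2C_3^{-3/2}+64C_3^{-9}\bigr)\log n .
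\]
For a large universal $C_3$, Theorem~\ref{thm:entropy} then gives
$\log\cN(d,\varepsilon)\le\sqrt n$. Proposition~\ref{prop:net} concludes, since
$1/\log n\le\varepsilon^2$.

For the lower bound, put $D=D^*+2$. By \eqref{eq:Dstar}, $n\le2\binom d{D-1}$, and so
\begin{equation}\label{eq:layer}
 n\Big/\binom dD\le4D/d .
\end{equation}
Use the regression function $\sqrt Bf$, with $f$ from Lemma~\ref{lem:lower}, and
Gaussian errors. The sample has mutual information at most $nB/(2\sigma^2)$ with
$f$. Since $D^3/d\to0$, the lemma gives a risk of at least $B/(16D)^2$ for large
$n$.\qed

\subsection{Proof of Proposition~\ref{prop:linear}}

By scaling, take $B=1$. Put $D=D^*+2$ and $t^2=2D$. For $v$ uniform on
$\{\pm d^{-1/2}\}^d$, the function
\[
 f_v(x)=t^{-1}\bigl(e^{t\ip vx-t^2}-e^{-t^2/2}\bigr)
\]
belongs to $\cC_1$. For nonempty $S$, its coefficient on $\prod_{a\in S}x_a$ is
$e^{-t^2/2}t^{|S|-1}\prod_{a\in S}v_a$. These coefficients are orthogonal random
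variables.

Keep those with $D\le|S|\le3D$. Each has second moment at most
$t^{-2}/\binom dD$. For large $n$, $\binom dkd^{-k}\ge1/(2\,k!)$ in this range. By
Chebyshev's inequality for a Poisson variable of mean $2D$, the total second moment
is therefore at least $1/(6t^2)$.

Given the design, a linear estimator lies in a space of dimension at most $n$ that
does not depend on $v$. Its average risk is thus at least
$t^{-2}\bigl(1/6-n/\binom dD\bigr)$. Now use \eqref{eq:layer}.\qed

\subsection{Proof of Corollary~\ref{cor:sets}}

Sets of measure at most $\eta$ are within $\eta$ of the empty set. For any other
$A$ in the class, $f_A=\operatorname{dist}(\cdot,A)$ is convex and $1$-Lipschitz. It
has variance at most $1$ and vanishes on $A$, so its mean is at most $\eta^{-1/2}$.

If $\norm{f_A-f_{A'}}\le3\varepsilon$, then for every $t>0$,
\[
 \gamma(A\triangle A')\le2\Gamma t+18\varepsilon^2/t^2 .
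\]
This is at most $\eta$ when $t=\eta/(4\Gamma)$ and
$\varepsilon=\eta^{3/2}/(128\Gamma)$. Classify the sets $A$ by the mean of $f_A$,
rounded down to a multiple of $\varepsilon$, and by the net point nearest to the
centered version of $f_A$. Choose one set from each class. The result is an
$\eta$-net, and Theorem~\ref{thm:entropy} bounds its size as claimed.\qed

\end{document}
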